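# COMPUTING WORST-CASE EXPECTATIONS OF SEVERAL RISKS BY REARRANGING SIMULATED SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Monte Carlo computation of the worst-case expectation of a bounded measurable function of $m$ random elements with given marginals. One draws $n$ samples from each marginal, and then either solves a linear program or finds the best rearrangement of the samples. For $m\ge3$ these are different problems. For fixed $m$, we show that both are governed by one deterministic quantity, the loss incurred by bounding the densities of all sub-vectors of the coupling. This quantity determines, up to logarithmic factors, which rates $n^{-a}$ with $a\le 1/2$ are attained. Under a summability condition on it, the two values differ by $o(n^{-1/2})$ in mean and satisfy the same central limit theorem. No continuity of the cost and no bound on the dimension is assumed.

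## 1 INTRODUCTION

We consider bounds on a performance measure that depends on several sources of randomness, when the law of each source is known and their dependence is not. Let $\mu_1,\ldots,\mu_m$, $m\ge2$, be distributions on standard Borel spaces $\mathcal X_1,\ldots,\mathcal X_m$, and let $\Pi$ be the set of joint distributions with these marginals. For a cost function $c$, the target is

$$V=\inf\{\pi(c):\pi\in\Pi\},\qquad \pi(c):=\mathbb E_\pi[c(X_1,\ldots,X_m)].\tag{1}$$

In risk management, (1) is the problem of aggregation under dependence uncertainty. The standard numerical approach represents each marginal by a column of $n$ values and permutes the columns to optimize the average cost of the rows (Puccetti and Rüschendorf 2012, Embrechts et al. 2013). Reordering independent samples is also a classical way to induce dependence in simulation (Iman and Conover 1982). For $m=2$, Birkhoff's theorem identifies the best rearrangement with a linear program (LP). For $m\ge3$ it is an NP-hard integer program (Karp 1972), whose value can exceed that of the LP.

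In statistics, the sampled problem has mostly been studied for $m=2$. Sommerfeld and Munk (2018) prove a central limit theorem (CLT) for two finitely supported marginals. Blanchet et al. (2017) need only one finitely supported marginal; see also del Barrio et al. (2024). They point out that the rate can fall to $n^{-1/d}$ in dimension $d$, and ask what structure prevents this. Later answers combine regularity of the cost with low dimension of a marginal (Manole and Niles-Weed 2024, Hundrieser et al. 2024b, Staudt and Hundrieser 2025), or require the dual potentials to form a Donsker class (Hundrieser et al. 2024a). These works are the closest to ours. They give sufficient conditions, and they rest on LP duality, which provides no upper bound for the integer program.

We address this question for any fixed number of marginals and any bounded measurable cost, with emphasis on $m\ge3$. Let $\Delta(k)$ be the increase in (1) when every sub-vector of length $r$ must have density at most $k^{r-1}$ relative to independence. We show that the Monte Carlo rate $O(n^{-1/2})$, for either procedure, requires $\Delta(k)=O(k^{-1/2})$. It holds for both if $\Delta(k)=O(k^{-1/2}(\log k)^{-m-2})$. In that case we identify a common limit law, so the integrality gap vanishes at the scale of the statistical error. Slower polynomial decay of $\Delta$ gives the same polynomial rate, up to logarithms.

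For $m=2$ our density constraint is the capacity constraint of Korman and McCann (2015). For general $m$ it is a variant of the spread condition in probabilistic combinatorics (Frankston et al. 2021). The proof plants one tuple in a random sample, a device used for other purposes by Achlioptas and Coja-Oghlan (2008) and Mossel et al. (2022). It then corrects the resulting error scale by scale, in the spirit of Ajtai et al. (1984). Unlike semi-random constructions of hypergraph matchings (e.g., Vu 2000), it never builds a matching.

Section 2 describes the two procedures, Section 3 states and proves the main results, and Section 4 gives applications.

## 2 ALGORITHMIC DESCRIPTION

Draw independent samples $X_{ji}\sim\mu_j$ for $j\in[m]=\{1,\ldots,m\}$ and $i\in[n]$. The first estimator is the LP value

$$V_n=\min\Big\{\sum_{\mathbf i\in[n]^m}\sigma_{\mathbf i}\,c(X_{1i_1},\ldots,X_{mi_m}):\ \sigma\ge0,\ \sum_{\mathbf i:\,i_j=i}\sigma_{\mathbf i}=\frac1n\ \ \forall j,i\Big\}.\tag{2}$$

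The second is the value of the best rearrangement,

$$R_n=\min_{\varsigma_1,\ldots,\varsigma_m}\frac1n\sum_{i=1}^n c\big(X_{1\varsigma_1(i)},\ldots,X_{m\varsigma_m(i)}\big),\tag{3}$$

where the $\varsigma_j$ are permutations of $[n]$. Each rearrangement is feasible in (2), so $V_n\le R_n$. Our results concern these optimal values, and not any particular heuristic for (3).

## 3 CONVERGENCE ANALYSIS

The following is assumed throughout.

**Assumption 1** The cost $c$ is measurable and takes values in $[0,1]$.

For $T\subset[m]$, write $\mu_T=\bigotimes_{j\in T}\mu_j$ and $\mu=\mu_{[m]}$, and let $\pi_T$ be the marginal of $\pi$ on the coordinates in $T$. For $K\ge1$ define

$$\Pi_K=\{\pi\in\Pi:\ \pi_T\le K^{|T|-1}\mu_T\text{ for all nonempty }T\subset[m]\},\qquad \Delta(K)=\inf_{\pi\in\Pi_K}\pi(c)-V.$$

The set $\Pi_K$ contains $\mu$, and $\Delta$ is nonnegative and nonincreasing. Put

$$\Psi(t)=1+\sum_{1\le k\le t}\frac{\Delta(k)\log^m(2k)}{\sqrt k}.$$

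**Theorem 1** Under Assumption 1, there is a constant $C_m$, depending only on $m$, such that for all $n$,

$$\Delta(n)\ \le\ \mathbb EV_n-V\ \le\ \mathbb ER_n-V\ \le\ C_m\,n^{-1/2}\,\Psi(n).$$

Moreover, $V_n$ and $R_n$ have variance at most $m/(4n)$.

For the limit law we need one more condition.

**Assumption 2** $\Psi(\infty)<\infty$.

Let $\mathcal X$ be the disjoint union of the $\mathcal X_j$, with the measure $\lambda=\mu_1+\cdots+\mu_m$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\lambda)$. The feasible and optimal dual solutions are

$$\mathbb F=\Big\{\varphi\in L^2(\lambda):-m\le\varphi\le1,\ \sum_j\varphi(x_j)\le c(x)\ \ \mu\text{-a.e.}\Big\},\qquad \mathbb S=\{\varphi\in\mathbb F:\langle1,\varphi\rangle=V\}.$$

Let $G$ be the centered Gaussian field with

$$\mathrm{Cov}(G(\varphi),G(\varphi'))=\sum_{j=1}^m\mathrm{Cov}_{\mu_j}(\varphi,\varphi').$$

Suprema of Gaussian fields over $\mathbb S$ are taken over a countable dense subset.

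**Theorem 2** Under Assumptions 1 and 2, $\mathbb S$ is nonempty and $G^*=\sup_{\varphi\in\mathbb S}G(\varphi)$ is integrable. As $n\to\infty$,

$$n^{1/2}(V_n-V)\Rightarrow G^*,\qquad n^{1/2}(R_n-V)\Rightarrow G^*,\qquad n^{1/2}\,\mathbb E[R_n-V_n]\to0.$$

**Remark 1** Fix any cost and marginals satisfying Assumption 1, and let $0<a\le1/2$. By Theorem 1, if one of $\Delta(n)$, $\mathbb E|V_n-V|$ and $\mathbb E|R_n-V|$ is $O(n^{-a})$ up to a power of $\log n$, then so are the other two. In particular, any such rate proved for the LP transfers to the integer program. If $\Delta(k)$ is of order $k^{-a}$ with $a<1/2$, both errors lie between constant multiples of $n^{-a}$ and $n^{-a}\log^m n$.

### 3.1 Proof of Theorem 1

The lower bound comes from averaging the optimal plan, as is done in minibatch transport (Fatras et al. 2020, Boïté et al. 2026).

**Lemma 1** We have $\mathbb EV_n-V\ge\Delta(n)$.

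*Proof.* Let $\sigma$ be the first optimal vertex of (2) in a fixed ordering of the vertices. Define

$$\pi=\mathbb E\sum_{\mathbf i}\sigma_{\mathbf i}\,\delta_{(X_{1i_1},\ldots,X_{mi_m})}.$$

Then $\pi\in\Pi$ and $\pi(c)=\mathbb EV_n$. The marginal of $\sigma$ on a nonempty set $T$ has $n^{|T|}$ entries, each at most $1/n$. Each corresponding sub-tuple of samples has law $\mu_T$. Hence $\pi_T\le n^{|T|-1}\mu_T$, so $\pi\in\Pi_n$. □

For the upper bound we allow unequal sample sizes. A *configuration* $W$ is a finite multiset in $\mathcal X$, also viewed as a counting measure. A *tuple* $x=(x_1,\ldots,x_m)$ has one point in each $\mathcal X_j$. Let $A(W)$ be the least cost of packing disjoint tuples into $W$, where a tuple $x$ costs $c(x)$ and each unused point costs $1$. Since unused points can be grouped into tuples when the counts are equal, $A=nR_n$ for the sample of Section 2.

A new point can be left unused, and deleting a point breaks at most one tuple. Thus

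$$f(w):=A(W+w)-A(W)\in[-m,1],\qquad w\in\mathcal X.\tag{4}$$

A new tuple can be packed as it is. Thus

$$s(x):=c(x)+A(W)-A(W+x)\in[0,m^2+1].\tag{5}$$

The functions $f$ and $s$ depend on $W$. They will play the roles of a dual potential and its slack.

From now on $W$ is a Poisson process with intensity $t\lambda$, and $a(t)=\mathbb EA(W)$. Differentiating the Poisson weights of the total number of points gives

$$a'(t)=\mathbb E\langle1,f\rangle.$$

Adding or deleting points until each count equals $n$, and using (4), gives

$$|a(n)-n\,\mathbb ER_n|\le m^2\sqrt n.\tag{6}$$

It therefore suffices to bound $a'(t)-V$ from above.

Let $\pi\in\Pi_K$ have density $p$ with respect to $\mu$, with marginal densities $p_T\le K^{|T|-1}$. Write $W=W'+W''$ with independent Poisson summands, where $W'$ has intensity $\tau\lambda$ and $\tau\ge K$. Let $u$ be a $\pi$-integrable function on tuples, possibly random, with $(u,W'')$ independent of $W'$. For $l\in[m]$ and $B\subset[m]\setminus\{l\}$ define

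$$U_{l,B}(x_l)=\tau^{-|B|}\int u(x)p(x)\prod_{j\in B}W'(dx_j)\prod_{j\notin B\cup\{l\}}\mu_j(dx_j).$$

Let $U(x_l)$ be the average of $U_{l,B}(x_l)$ when $B$ is the set of predecessors of $l$ in a uniformly random ordering of $[m]$. This defines a function $U$ on $\mathcal X$. Its mean over $W'$ is

$$\bar u(x_l)=\int u(x)p(x)\prod_{j\ne l}\mu_j(dx_j).$$

We call $\xi=U-\bar u$ the *noise* of $(\pi,u,W')$.

**Lemma 2** Conditionally on $(u,W'')$,

$$\mathbb E\langle\bar u+\xi,f\rangle=\mathbb E\int u\,(c-s)\,d\pi.$$

*Proof.* The Mecke formula (Last and Penrose 2017, Theorem 4.1) states that

$$\mathbb E\int F(w,W')\,W'(dw)=\tau\int\mathbb EF(w,W'+w)\,\lambda(dw)$$

for nonnegative or integrable $F$. Applying it once in each $\mathcal X_j$, $j\in B$, yields

$$\mathbb E\int U_{l,B}\,f\,d\mu_l=\mathbb E\int u(x)\big[A(W+x_B+x_l)-A(W+x_B)\big]\,\pi(dx),$$

where $x_B=(x_j)_{j\in B}$. For each ordering, the sum over $l$ of the brackets telescopes to $A(W+x)-A(W)=c(x)-s(x)$. □

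For a random function $z$ on $\mathcal X$ or on tuples, write $|z|_q=\operatorname{ess\,sup}_x(\mathbb E|z(x)|^q)^{1/q}$. For a deterministic function $h$ on $\mathcal X$, the norms $\|h\|_2$ and $\|h\|_\infty$ refer to $\lambda$.

Let $M$ be the integral operator on $L^2(\lambda)$ whose kernel is $p_{\{j,l\}}$ on $\mathcal X_j\times\mathcal X_l$ for $j\ne l$, and zero on $\mathcal X_j\times\mathcal X_j$. The next lemma is a moment bound of the type of Kim and Vu (2000).

**Lemma 3** Let $q\ge2$ be even, and let $h$ be bounded and deterministic.

(a) $|\xi|_q\le q^m|u|_q\sqrt{K/\tau}$.

(b) $(\mathbb E\langle h,\xi\rangle^q)^{1/q}\le m\,q^m|u|_q\big(\|h\|_2/\sqrt\tau+\|h\|_\infty/\tau\big)$.

(c) If $u\equiv1$, then $\langle h,\xi\rangle=(2\tau)^{-1}\int Mh\,d(W'-\tau\lambda)+\mathcal R$, where $\mathbb E\mathcal R^2\le m^22^mK\|h\|_2^2/\tau^2$.

*Proof.* By Minkowski's inequality we may fix $l$ and $B$. Let $Y$ be $U_{l,B}(x_l)$ for (a), and $\int hU_{l,B}\,d\mu_l$ for (b) and (c). In each case

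$$Y=\tau^{-|B|}\int\kappa(x_B)\prod_{j\in B}W'(dx_j)$$

for some kernel $\kappa$. Write $\kappa_T$ for the integral of $\kappa$ over the variables outside $T$.

Condition on $u$ and expand $Y^q$ as a product of $q$ copies. By the Mecke formula, its mean is a sum over families $(\mathcal P_j)_{j\in B}$ of partitions of the copies. In the term for a given family, copies in the same block of $\mathcal P_j$ share their $j$th variable, and each distinct variable is integrated against $\tau\mu_j$. There are at most $q^{qm}$ families.

A copy that shares no variable contributes the factor $\mathbb E[Y|u]$. By inclusion–exclusion, the $q$th conditional central moment is therefore the sum over families in which every copy shares some variable. Take absolute values and average over $u$. Hölder's inequality bounds the mean of the product of the $q$ values of $|u|$ by $|u|_q^q$. So for (a) and (b) we may assume $u\equiv1$ and $h\ge0$.

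Each term factors over connected groups of copies, and each group has some size $r\ge2$. Order a group so that every copy after the first shares a nonempty set $T$ of its variables with earlier copies. Integrate in reverse order. Such a copy contributes at most $\tau^{-|T|}\operatorname{ess\,sup}\kappa_T$.

For (a), $\kappa$ has integral $1$ and $\kappa_T\le K^{|T|}$. A group thus contributes at most $(K/\tau)^{r-1}\le(K/\tau)^{r/2}$, which proves (a).

For (b), $\kappa_T=\int h\,p_{T\cup\{l\}}\,d\mu_l$. The bound on $p_T$ and the Cauchy–Schwarz inequality give

$$|\kappa_T|\le K^{|T|-1}\|h\|_\infty,\qquad\int\kappa_T^2\,d\mu_T\le K^{|T|-1}\|h\|_2^2.\tag{7}$$

Each copy after the second contributes at most $\|h\|_\infty/\tau$. The first two together contribute $\tau^{-|T|}\int\kappa_T^2\,d\mu_T\le\|h\|_2^2/\tau$. A group thus contributes at most $(\|h\|_2/\sqrt\tau+\|h\|_\infty/\tau)^r$, which proves (b).

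For (c), substitute $W'=\tau\lambda+(W'-\tau\lambda)$ in each factor of $Y$. This writes $Y-\mathbb EY$ as a sum of orthogonal terms indexed by nonempty $T\subset B$, with variances $\tau^{-|T|}\int\kappa_T^2\,d\mu_T$. The terms with $|T|\ge2$ are bounded by (7), which holds for signed $h$ as well. Since $j$ precedes $l$ with probability $1/2$, the terms with $|T|=1$ add up to the stated integral. □

We next set up the correction of the noise. The kernel of $M$ is symmetric, takes values in $[0,K]$, and has row integrals $m-1$. If $u(x)=\sum_jy(x_j)$, then $\bar u=(I+M)y$, and

$$\langle y,(I+M)y\rangle=\int u^2\,d\pi\in\big[0,\,m\|y\|_2^2\big].$$

Hence the spectrum of $M$ lies in $[-1,m-1]$. Consider the polynomial

$$g(v)=-v\Big(1-\frac{1+v}{m}\Big)^m.$$

Since $g(-1)=1$ and $g(0)=0$, there are polynomials $g_1$ and $g_2$ with

$$1-g(v)=(1+v)g_1(v),\qquad g(v)=v\,g_2(v).$$

On $[-1,m-1]$ we have $|g_2(v)|\le e^{-1-v}$ and $\max(1,v^2)e^{-1-v}\le1$. Therefore

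$$g_2(M),\quad g(M)\quad\text{and}\quad Mg(M)\quad\text{are contractions on }L^2(\lambda).\tag{8}$$

Property (8) allows us to use many scales without losing a constant factor at each one.

By the bound on the row integrals, there is an integer $D=D(m)\ge2$ that bounds the operator norms of $M$, $g(M)$, $g_1(M)$ and $g_2(M)$, both for $\|\cdot\|_\infty$ and for every $|\cdot|_q$. Put $\Lambda=2D^2$. For each power $K$ of $\Lambda$, fix $\pi^K\in\Pi_K$ with $\pi^K(c)-V\le\Delta(K)+1/K$.

Fix $\varepsilon\in(0,1/2]$ and a small $\theta>0$. Below, $C$ denotes constants that depend only on $m$ and $\varepsilon$, and not on $\theta$. We take $t\ge t_0(m,\varepsilon,\theta)$.

Let $N$ be the largest integer with $\Lambda^{N-1}\le\theta t/\log^{2m}t$. For $1\le k\le N$ set

$$K_k=\Lambda^{N-k},\qquad\pi_k=\pi^{K_k},\qquad\delta_k=\Delta(K_k)+1/K_k,\qquad b_k=\sqrt{K_k/t}\,\log^m(2K_k).$$

Then

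$$\sum_{k=1}^N b_k\le C\sqrt\theta,\qquad b_1\ge\sqrt\theta/C,\qquad\sum_{k=1}^N b_k\delta_k\le Ct^{-1/2}\Psi(t).\tag{9}$$

For the last bound, use the monotonicity of $\Delta$ to compare $\sqrt t\,b_k\Delta(K_k)$ with the terms of $\Psi$ indexed by $(K_k/2,K_k]$.

Let $\pi_0$ be any element of $\Pi_{K_1}$, and put $K_0=K_1$. Write $M_k$ for the operator associated with $\pi_k$. Split $W$ into independent Poisson layers,

$$W=W_0+W_1+\cdots+W_N+W_*.$$

The layer $W_k$ has intensity $\tau_k\lambda$, where $\tau_0=(1-\varepsilon)t$ and $\tau_k=\varepsilon2^{-k-1}t$ for $k\ge1$. The layer $W_*$ takes the remaining intensity, which is at least $(\varepsilon t/2)\lambda$. For $k\geq1$ we have $D^{2k}K_k=2^{-k}\Lambda K_1$. So, if $\theta\le\varepsilon/(2\Lambda)$,

$$D^{2k}K_k\le\tau_i\qquad\text{for }0\le i\le k\le N.\tag{10}$$

Let $\xi_k$ be the noise of $(\pi_k,u_k,W_k)$, with $u_k$ defined recursively. Start from $u_0\equiv1$ and $z_0=-\xi_0$. For $k\ge1$ set

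$$y_k=g_1(M_k)z_{k-1},\qquad u_k(x)=\sum_jy_k(x_j),\qquad z_k=g(M_k)z_{k-1}-\xi_k.$$

For $k\ge1$, the weight $u_k$ depends only on $W_0,\ldots,W_{k-1}$ and has mean zero. Also $z_{k-1}-z_k=\bar u_k+\xi_k$. With $\rho(\pi)=\mathbb E\int s\,d\pi\ge0$, Lemma 2 gives

$$a'(t)=\pi_0(c)-\rho(\pi_0)+\mathbb E\langle z_0,f\rangle,\tag{11}$$

$$\mathbb E\langle z_{k-1}-z_k,f\rangle=-\mathbb E\int u_k\,s\,d\pi_k,\qquad1\le k\le N.\tag{12}$$

**Proposition 4** If $\theta\le\theta_0(m,\varepsilon)$, then for every even $q$ with $2\le q\le3\log t$ and every $1\le k\le N$,

$$|z_k|_q+|u_k|_q\le Cq^m\sqrt{K_k/t}.$$

*Proof.* Unrolling the recursion gives

$$z_k=-\sum_{i=0}^kg(M_k)\cdots g(M_{i+1})\,\xi_i.\tag{13}$$

For $i<k$, the value of the $i$th summand at $w$ is $\langle h,\xi_i\rangle$, where

$$h=g(M_{i+1})\cdots g(M_{k-1})\,g_2(M_k)\,[M_k(w,\cdot)].$$

By (8), $\|h\|_2^2\le mK_k$. Also $\|h\|_\infty\le D^kK_k$, so (10) gives $\|h\|_\infty/\tau_i\le\sqrt{K_k/\tau_i}$. Apply Lemma 3(b) for $i<k$ and Lemma 3(a) for $i=k$. For $0\le k\le N$ we obtain

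$$|z_k|_q\le Cq^m\sqrt{K_k/t}\;\Sigma_k,\qquad\Sigma_k:=\sum_{i=0}^k2^{i/2}|u_i|_q.$$

Now $\Sigma_0=1$ and $|u_{i+1}|_q\le mD|z_i|_q$. If $\Sigma_k\le2$, then, because $\Lambda\ge8$,

$$\Sigma_{k+1}\le1+Cq^m\sum_{i=0}^k2^{i/2}\sqrt{K_i/t}\le1+Cq^m\sqrt{K_1/t}\le1+C\sqrt\theta.\tag{14}$$

This is at most $2$ for small $\theta$. By induction $\Sigma_N\le2$. The claim follows since $K_{k-1}\le\Lambda K_k$. □

These estimates now combine to give the upper bound.

*Proof of Theorem 1.* Let $q_k$ be the least even integer that is at least $2+\log K_k$, and put $L_k=e|u_k|_{q_k}$. Proposition 4 gives $L_k\le Cb_k$. By Markov's inequality,

$$\mathbb E\big[|u_k(x)|;\,|u_k(x)|>L_k\big]\le L_ke^{-q_k}\le L_k/K_k.$$

Since $s$ is nonnegative and bounded by (5), it follows that

$$\mathbb E\int|u_k|\,s\,d\pi_k\le Cb_k\big(\rho(\pi_k)+1/K_k\big).\tag{15}$$

Also $|\mathbb E\langle z_N,f\rangle|\le Ct^{-1/2}$, because $K_N=1$. Summing (12) gives

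$$|\mathbb E\langle z_0,f\rangle|\le\beta:=C\sum_{k=1}^Nb_k\big(\rho(\pi_k)+1/K_k\big).\tag{16}$$

The number $\beta$ does not depend on the starting coupling $\pi_0$.

Suppose that $a'(t)\ge V$. Apply (11) and (16) with $\pi_0=\pi_k$, for each $k$ in turn. This gives $\rho(\pi_k)\le\delta_k+\beta$. Substituting into the definition of $\beta$ and using (9), we find $\beta\le Ct^{-1/2}\Psi(t)+C\sqrt\theta\,\beta$. For small $\theta$, therefore,

$$\rho(\pi_k)\le\delta_k+\beta,\qquad\beta\le Ct^{-1/2}\Psi(t).\tag{17}$$

Taking $\pi_0=\pi_1$ in (11) gives $a'(t)-V\le\delta_1+\beta$. By (9), $\delta_1\le C\theta^{-1/2}t^{-1/2}\Psi(t)$. With $\varepsilon=1/2$ and $\theta=\theta(m)$, we conclude that

$$a'(t)-V\le C_m\,t^{-1/2}\Psi(t).\tag{18}$$

This bound is trivial when $a'(t)<V$. It also holds for $t<t_0$ after enlarging $C_m$, because $a'\le m$.

Integrating (18) over $[0,n]$ and using (6) proves the upper bound. Lemma 1 gives the lower bound. Finally, changing one of the $mn$ samples changes $V_n$ and $R_n$ by at most $1/n$. The variance bounds follow from the bounded-differences form of the Efron–Stein inequality. □

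### 3.2 Proof of Theorem 2

Assumption 2 is now in force. It implies $\Delta(K)\to0$. Every $\varphi\in\mathbb F$ satisfies $\langle1,\varphi\rangle\le\pi^K(c)$ for all $K$, and hence $\langle1,\varphi\rangle\le V$.

Give the set $\{\varphi\in L^2(\lambda):-m\le\varphi\le1\}$ its weak topology, which is compact and metrizable. The subsets $\mathbb F$ and $\mathbb S$ are closed. Let $\bar f$ be obtained from $f$ by integrating out the layer $W_*$. We first show that $\bar f$ is asymptotically dual optimal.

**Lemma 5** The set $\mathbb S$ is nonempty. Along any sequence $t\to\infty$ with $a'(t)\ge V$, the weak distance from $\bar f$ to $\mathbb S$ tends to $0$ in probability.

*Proof.* Let $\psi\ge0$ be a bounded function on tuples. Apply Lemmas 2 and 3(a) to $(\mu,\psi,W_*)$ with the other layers fixed. Since $s\ge0$, every realization of $\bar f$ satisfies

$$\int\psi(x)\Big(\sum_j\bar f(x_j)-c(x)\Big)\mu(dx)\le C\,t^{-1/2}\sup\psi.$$

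So all weak limit points of realizations of $\bar f$, as $t\to\infty$, lie in $\mathbb F$. By compactness, $\langle1,\bar f\rangle\le V+o(1)$ uniformly over realizations.

We have $\mathbb E\langle1,\bar f\rangle=a'(t)$. Lemma 1 and (6) imply $\limsup a'(t)\ge V$. Hence some limit point has integral $V$ and belongs to $\mathbb S$.

Along a sequence with $a'(t)\ge V$, the uniform upper bound forces $\langle1,\bar f\rangle\to V$ in probability. Compactness then gives the second claim. □

Let $\widetilde G$ be the centered Gaussian field with covariance $\langle\varphi,\varphi'\rangle$, and put $\gamma=\mathbb E\sup_{\mathbb S}\widetilde G\ge0$. For $\varphi\in\mathbb S$, almost surely every tuple in $W$ satisfies the dual constraint, and every point satisfies $\varphi\le1$. Thus

$$A(W)\ge\int\varphi\,dW=tV+\int\varphi\,d(W-t\lambda)\qquad\text{a.s.}\tag{19}$$

By (18), $a(t)-tV=O(\sqrt t)$. Applying the multivariate CLT to (19), over finite subsets of $\mathbb S$, shows that $\gamma<\infty$. The next result says that (19) is asymptotically tight.

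**Proposition 6** We have $a(t)\le tV+(\gamma+o(1))\sqrt t$.

*Proof.* It suffices to prove $\limsup\sqrt t\,(a'(t)-V)\le\gamma/2$. We may restrict to a sequence on which $a'(t)\ge V$.

Fix $\varepsilon$, a small $\theta$, and a power $K$ of $\Lambda$. Take $\pi_0=\pi_1$, and stop the recursion at the index $k=k(t)$ for which $K_k=K$. Since $z_k$ does not depend on $W_*$, equations (11), (12), (15) and (17) give

$$a'(t)-V\le\delta_1+C\sum_{i=1}^kb_i(\delta_i+\beta)+\mathbb E\langle z_k,\bar f\rangle.$$

The sum $\sqrt t\sum_{i\le k}b_i\delta_i$ is at most

$$r(K):=\sum_{J\ge K}\sqrt J\,\log^m(2J)\,\big(\Delta(J)+1/J\big),$$

where $J$ runs over powers of $\Lambda$. Assumption 2 gives $r(K)\to0$ as $K\to\infty$. By (9), $\sqrt t\,\delta_1\le C\theta^{-1/2}r(K_1)\to0$. Therefore

$$\limsup\sqrt t\,(a'(t)-V)\le Cr(K)+C\sqrt\theta\,\Psi(\infty)+\limsup\mathbb E\langle\sqrt t\,z_k,\bar f\rangle.\tag{20}$$

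We reduce the last term to finite dimensions. Write $z_k=M_kg_2(M_k)z_{k-1}-\xi_k$. The operator $M_k$ is compact and does not vary with $t$. Proposition 4 gives $|z_{k-1}|_2=O(t^{-1/2})$. Together with Lemma 3(a) it gives $|\xi_k|_2=o(t^{-1/2})$, because $2^k\le\Lambda^k\le\Lambda K_1=o(t)$ and so $\tau_k\to\infty$.

Given $\eta>0$, we can therefore choose bounded orthonormal functions $e_1,\ldots,e_d$ such that the orthogonal projection $P$ onto their span satisfies

$$\limsup\sqrt t\;\mathbb E|\langle(I-P)z_k,\bar f\rangle|\le\eta.$$

Let $\Phi(z)=\max_{\varphi\in\mathbb S}\langle z,\varphi\rangle$, a convex Lipschitz function. By Lemma 5, the distance from $P\bar f$ to $P\mathbb S$ tends to zero in mean square. Hence

$$\limsup\mathbb E\langle\sqrt t\,z_k,\bar f\rangle\le\eta+\limsup\mathbb E\,\Phi(\sqrt t\,Pz_k).\tag{21}$$

We compute the coordinates of $Pz_k$ from (13). By Lemma 3(b), (8) and (10), the summands with $i\ge1$ contribute $O(t^{-1/2}(\Sigma_k-1))$ in $L^2$, where $q=2$. By (14), $\Sigma_k-1=O(\sqrt{K_1/t})\to0$. Lemma 3(c) applies to the summand with $i=0$. Thus, in $L^2$,

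$$\langle e_\ell,z_k\rangle=-\frac1{2\tau_0}\int Qe_\ell\,d(W_0-\tau_0\lambda)+o(t^{-1/2}),\qquad Q=M_1g(M_1)\cdots g(M_k).$$

By (8), $Q$ is a contraction. Moreover $\|Qe_\ell\|_\infty=O(D^k)=o(\sqrt t)$, which gives the Lindeberg condition. So every subsequence has a further subsequence along which

$$\sqrt t\,Pz_k\Rightarrow\frac{\zeta}{2\sqrt{1-\varepsilon}},$$

where $\zeta$ is a centered Gaussian vector in the range of $P$ with covariance at most the identity. Second moments are bounded, so the expectations of $\Phi$ converge as well.

Adding an independent centered Gaussian vector makes $\zeta$ standard. Two applications of Jensen's inequality then give

$$\mathbb E\Phi(\zeta)\le\mathbb E\sup_{\varphi\in\mathbb S}\widetilde G(P\varphi)\le\gamma.$$

By (21), the last term of (20) is at most $\gamma/(2\sqrt{1-\varepsilon})$. Let $K\to\infty$ and $\theta\to0$, and then let $\varepsilon\to0$. □

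It remains to return to fixed sample sizes. Inequality (6) is too crude here, so we condition on the counts instead.

*Proof of Theorem 2.* Given $\eta>0$, choose a finite $\mathbb S_0\subset\mathbb S$ with $\mathbb E\max_{\mathbb S_0}\widetilde G\ge\gamma-\eta$. Define

$$\Gamma(W)=A(W)-\max_{\varphi\in\mathbb S_0}\int\varphi\,dW.$$

By (19), $\Gamma(W)\ge0$ almost surely. For $t=n$, Proposition 6 and the CLT give $\mathbb E\Gamma(W)\le(\eta+o(1))\sqrt n$.

Fix $\alpha>0$. The event that all $m$ counts of $W$ lie within $\alpha\sqrt n$ of $n$ has probability tending to some $p_\alpha>0$. Conditionally on this event, $W$ can be coupled with the sample $\widehat W$ of Section 2 so that they differ by at most $m\alpha\sqrt n$ points. Each added or deleted point changes $\Gamma$ by at most $2m$. Hence

$$\limsup n^{-1/2}\,\mathbb E\Gamma(\widehat W)\le\eta/p_\alpha+2m^2\alpha.\tag{22}$$

The right side can be made arbitrarily small by choosing first $\alpha$ and then $\eta$.

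Put $G_n(\varphi)=n^{-1/2}\sum_{j,i}\big(\varphi(X_{ji})-\mu_j(\varphi)\big)$. Weak duality for (2) gives, almost surely,

$$\max_{\mathbb S_0}G_n\le\sqrt n\,(V_n-V)\le\sqrt n\,(R_n-V)=\max_{\mathbb S_0}G_n+n^{-1/2}\Gamma(\widehat W).\tag{23}$$

Together with (22), this proves $\sqrt n\,\mathbb E[R_n-V_n]\to0$.

For fixed $\mathbb S_0$ we have $\max_{\mathbb S_0}G_n\Rightarrow\max_{\mathbb S_0}G$, with convergence of means. As $\mathbb S_0$ increases to a countable dense set, $\max_{\mathbb S_0}G$ increases to $G^*$. This limit is integrable by (23) and Theorem 1. Both limit laws now follow from (22) and (23). □

## 4 ADDITIONAL DISCUSSION AND EXTENSIONS

To apply the theorems, one only needs to exhibit couplings in $\Pi_K$. In the following cases, $\mathcal X_1$, $\mu_1$ and the dependence of $c$ on $x_1$ are arbitrary, subject to Assumption 1.

**Corollary 7** The conclusions of Theorem 2 hold in each of these cases:

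(a) $\mu_2,\ldots,\mu_m$ have finite support.

(b) $\mu_2,\ldots,\mu_m$ are distributions on $[0,1]$, and $c$ is $L$-Lipschitz in each of $x_2,\ldots,x_m$.

(c) $\mu_2,\ldots,\mu_m$ are distributions on $\mathbb R$, and $c$ is nondecreasing in each of $x_2,\ldots,x_m$.

(d) Some optimal coupling has a bounded density with respect to $\mu$.

*Proof.* In (a), $\Pi_K=\Pi$ once $1/K$ is below the smallest atom of $\mu_2,\ldots,\mu_m$. In (d), the optimal coupling belongs to $\Pi_K$ for large $K$. In both cases $\Delta$ eventually vanishes.

For (b) and (c) we use a block approximation, as in Carlier et al. (2017). Take any $\pi\in\Pi$. For $j\ge2$ write $X_j=F_j^{-1}(\omega_j)$, where $F_j^{-1}$ is the quantile function and $\omega_j$ is uniform. Divide $[0,1]$ into $K$ equal intervals.

In (b), independently resample each $\omega_j$ within its own interval. In (c), resample it within the preceding interval, cyclically. The resulting coupling lies in $\Pi_K$, since each resampled variable has conditional density at most $K$ given all the others.

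In (b), each $X_j$ moves by at most $1/K$ in mean, so $\Delta(K)\le L(m-1)/K$. In (c), no coordinate increases unless some $\omega_j$ was in the first interval, so $\Delta(K)\le(m-1)/K$. □

Case (c) covers $c=I(\psi(X_1,\ldots,X_m)>v)$ for any measurable nondecreasing aggregation function $\psi$. By reflection it also covers the complementary indicator. It therefore gives a limit law for best-case and worst-case tail probabilities, with no condition on the real marginals.

More marginals can also remove the curse of dimensionality. Let each $\mu_j$ be uniform on $(\mathbb R/\mathbb Z)^d$, and let $c$ be the sup-norm distance from $x_1+\cdots+x_m$ to $0$, so that $V=0$. Under any $\pi\in\Pi_K$, the sum has density at most $K^{m-1}$. The best such law is uniform on the centered cube of volume $K^{-(m-1)}$. It is attained by the density $K^{m-1}I(x_1+\cdots+x_m\in\text{cube})$, under which every proper sub-vector has independent coordinates. Hence

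$$\Delta(K)=\frac{d}{2(d+1)}\,K^{-(m-1)/d}.$$

Both estimators attain the Monte Carlo rate when $d<2(m-1)$. Otherwise their errors are of order $n^{-(m-1)/d}$ up to logarithms. The exponent $1/d$ discussed by Blanchet et al. (2017) is the case $m=2$.

Our constant $C_m$ grows quickly with $m$. A single planting step gives a weaker bound in $n$, but with polynomial dependence on $m$.

**Proposition 8** Under Assumption 1, for all $n\ge1$ and $K\ge1$,

$$\mathbb ER_n-V\le\Delta(K)+m^{3/2}\sqrt{K/n}.$$

*Proof.* Let $\pi\in\Pi_K$ have density $p$. Put $A_0=0$, $A_n=nR_n$ and

$$Z=n^{-m}\sum_{\mathbf i}p(X_{1i_1},\ldots,X_{mi_m}).$$

By symmetry, $\mathbb E[ZA_n]$ is the mean of $A_n$ when $(X_{1n},\ldots,X_{mn})$ is drawn from $\pi$. So $\mathbb E[ZA_n]\le\mathbb EA_{n-1}+\pi(c)$.

We have $\mathbb EZ=1$, and the Hoeffding decomposition of $Z$ has no linear terms. For $n\ge mK$, therefore,

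$$\mathrm{Var}\,Z\le\sum_{r\ge2}\binom mrK^{r-1}n^{-r}\le m^2K/n^2.$$

Since $\mathrm{Var}\,A_n\le mn/4$, the Cauchy–Schwarz inequality gives

$$\mathbb EA_n-\mathbb EA_{n-1}\le\pi(c)+\tfrac12m^{3/2}\sqrt{K/n}.$$

This also holds for $n<mK$, because then the left side is at most $1$ and the right side is at least $1$. Sum over the sample size and take the infimum over $\pi$. □

With Lemma 1, this shows that both estimators are consistent exactly when $\Delta(K)\to0$. It also bounds the required sample size. Let $K_\delta$ be the least integer with $\Delta(K_\delta)\le\delta$, assuming that one exists. Then bias at most $\delta$ requires $n\ge K_\delta$, while $n\ge m^3K_\delta/\delta^2$ guarantees bias at most $2\delta$.

A logarithmic gap remains between our necessary and sufficient conditions for the Monte Carlo rate. The necessary condition alone is not sufficient. For two uniform distributions on a square with Euclidean cost, $\Delta(k)=O(k^{-1/2})$, yet the error is of order $\sqrt{(\log n)/n}$ (Ajtai et al. 1984). We do not claim that the factor $\log^m$ is optimal, and we have not treated unbounded costs. Our argument is also nonconstructive, and it would be of interest to find a rearrangement attaining these bounds in time polynomial in $n$.
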